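# How Much Scratchpad Does Implicit Chain-of-Thought Need? Sharp Width Thresholds for In-Context Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear self-attention layer can run gradient descent (GD) on a $d$-dimensional regression prompt by generating tokens (explicit chain-of-thought, CoT) or by being looped (implicit CoT). Anonymous (2026) argue that looping fails on weight prediction for one encoding of width $d+2$, assuming an exact first step, and show that it succeeds at width $2d+2$. We determine what happens at every width, allowing arbitrary linear encodings, readouts and weights, any number of loops, and no constraint on intermediate states. Implicit CoT can reproduce two or more GD steps from an arbitrary initial point if and only if the width is at least $2d+1$. Explicit CoT needs only $d+1$. Below the threshold there is a second transition. For step size $\eta$ and a fixed number of loops, the optimal squared error is $\Theta(\eta^4)$ at widths $d+1$ to $\lceil 3d/2\rceil$, and $\Theta(\eta^6)$ at widths $\lceil 3d/2\rceil+1$ to $2d$. In the original setting, we raise the lower bound from $\eta^4Nd$ to $\Omega(\eta^4N^3d^2)$ for $N\ge d$ examples and large $d$. We also show that doubling the width is exactly the worst-case cost of converting explicit CoT into implicit CoT. Finally, when GD starts at zero, a loop without a scratchpad follows it to any accuracy.

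## 1 Introduction

A transformer can carry out a multi-step computation by writing intermediate tokens (Wei et al., 2022) or by applying the same layer repeatedly (Saunshi et al., 2025). The two mechanisms treat the prompt differently. Generation leaves it intact, whereas a loop updates every token, including those that hold the data.

Anonymous (2026) study this difference on in-context weight prediction, where one linear self-attention layer must output the GD iterates $\beta_1,\beta_2,\dots$ for a least-squares problem. Their Theorem 3.1 concerns an encoding of width $d+2$ in which the iterate shares its rows with the covariates. It states that a layer whose first loop outputs $\beta_1$ exactly has squared error at least $\eta^4Nd$ after the second loop. They attribute this to *context overwriting*, and remove it with a scratchpad of $d$ further rows.

This leaves open how much space the computation needs. The lower bound does not cover other encodings, intermediate widths, inexact first steps, or additional loops. We remove all four restrictions and obtain the thresholds in Table 1.

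**Table 1:** Optimal squared error of implicit CoT against $L\ge2$ GD steps of size $\eta\le1$. The first four rows hold for every fixed number $T\ge2$ of loops. The last is attained with $T=L$.

| Width $D$ | Optimal error |
|---|---|
| $D<d$ | $\Theta(1)$ |
| $D=d$ | $\Theta(\eta^2)$ |
| $d+1\le D\le\lceil 3d/2\rceil$ | $\Theta(\eta^4)$ |
| $\lceil 3d/2\rceil+1\le D\le 2d$ | $\Theta(\eta^6)$ |
| $D\ge 2d+1$ | $0$ |

Our contributions are the following.

- We prove every row of Table 1, with matching upper and lower bounds (Theorem 3.1). The lower bounds allow unbounded weights and constrain only the final output, so they also apply to end-to-end training.
- In the setting of Anonymous (2026), we improve the lower bound by a factor of order $N^2d$ for large $d$ and $N\ge d$. The improved bound persists with a scratchpad of almost $d/4$ rows (Theorem 3.2).
- We show that both failures reported in that paper depend on the initial point of GD. From $\beta_0=0$ and without a scratchpad, implicit CoT performs weight prediction to any accuracy, and explicit CoT performs query prediction exactly (Theorem 4.1).
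- We show that an explicit CoT model with a value matrix of rank $r$ can be looped using $r$ extra rows, and that this is optimal in the worst case (Theorem 5.1).

Appendix A discusses related work. Appendices B and C contain the proofs.

## 2 Preliminaries

**In-context weight prediction.** Let $d,N\ge2$. A prompt consists of covariates $X=[x_1,\dots,x_N]^\top\in\mathbb R^{N\times d}$, labels $y\in\mathbb R^N$, and an initial point $\beta_0$. The teacher runs

$$\beta_{t+1}=\beta_t-\eta X^\top(X\beta_t-y),\qquad \eta>0.$$

Put $n=d+1$ and define

$$a_i=\begin{bmatrix}x_i\\y_i\end{bmatrix},\quad b=\begin{bmatrix}\beta_0\\-1\end{bmatrix},\quad H=\sum_{i=1}^Na_ia_i^\top,\quad \Pi=[I_d\ \ 0]\in\mathbb R^{d\times n},\quad J=\Pi^\top\Pi .$$

Then $\beta_L=\Pi(I-\eta JH)^Lb$.

**Data.** We draw $\beta_0\sim N(0,I_d)$ independently of $(X,y)$. The law of $(X,y)$ must have finite moments of all orders, and its closed support must contain every prompt with $a_3=\dots=a_N=0$.

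These conditions hold for Gaussian covariates with independent Gaussian labels. They also hold for Gaussian covariates with $y=X\beta+\xi$, where $\beta\sim N(0,I_d)$ and $\xi\sim N(0,\sigma^2I_N)$. The case $\sigma=0$ is included, since two linearly independent covariates can be assigned any two labels.

**Model.** We use the masked linear self-attention layer of Anonymous (2026),

$$f_{\rm LSA}(Z)=Z+VZ\,\mathrm{Mask}(Z)^\top WZ,\qquad V,W\in\mathbb R^{D\times D}.$$

Here $V$ is the value matrix, $W$ is the merged key–query matrix, and $\mathrm{Mask}$ replaces all but the first $N$ columns by zero. Implicit CoT iterates $Z\mapsto f_{\rm LSA}(Z)$. Explicit CoT instead appends the last column of $f_{\rm LSA}(Z)$ to $Z$.

We treat the encoding and readout as parameters. A *model of width $D$* is a tuple $\theta=(E,F,R,V,W)$ with $E,F\in\mathbb R^{D\times n}$ and $R\in\mathbb R^{d\times D}$. Its input is

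$$Z_0=[Ea_1,\dots,Ea_N,Fb],$$

and its prediction is $R$ applied to the last column. Thus the examples are encoded linearly and $\beta_0$ affinely. This covers both weight-prediction encodings of Anonymous (2026). In particular, it covers their encoding without a scratchpad,

$$Z_0=\begin{bmatrix}X^\top&\beta_0\\y^\top&0\\0&1\end{bmatrix},\qquad R=[I_d\ \ 0].\tag{1}$$

The loss of $T$ loops against $L$ teacher steps, and its optimal value at width $D$, are

$$\mathcal L_{T,L}(\theta)=\mathbb E\big\|Rf^{(T)}_{\rm LSA}(Z_0)_{[:,-1]}-\beta_L\big\|^2,\qquad \mathcal L^*_{T,L}(D)=\inf_{\theta\text{ of width }D}\mathcal L_{T,L}(\theta).$$

The parameters may depend on $\eta,N,T,L$ and the data distribution.

## 3 In-Context Weight Prediction

### 3.1 Implicit CoT

Our main theorem gives the optimal error at each width.

**Theorem 3.1.** *Let $d,N,L\ge2$.*

1. *If $D\le2d$, then $\mathcal L^*_{T,L}(D)>0$ for every $T\ge1$ and $\eta>0$. If $D\ge2d+1$, a single model outputs $\beta_t$ after $t$ loops for all $t$ and all prompts.*
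2. *For every $T\ge2$, uniformly over $\eta\in(0,1]$,*

$$\mathcal L^*_{T,L}(D)=\begin{cases}\Theta(1),&D<d,\\ \Theta(\eta^2),&D=d,\\ \Theta(\eta^4),&d+1\le D\le\lceil3d/2\rceil,\\ \Theta(\eta^6),&\lceil3d/2\rceil+1\le D\le2d.\end{cases}$$

*The implied constants depend only on $d,N,T,L$ and the data distribution.*

For $d\ge3$, the width $d+2$ lies in the third regime. The exponent $4$ in the earlier bound is therefore the right one at that width, even if the encoding is optimized and the first step is unconstrained.

The exponent changes at width $\lceil3d/2\rceil+1$. There we construct a model whose first step is exact and whose squared error at each fixed later step is $O(\eta^6)$. For the dimension $d=5$ used in the experiments of Anonymous (2026), widths $6$ to $8$ give order $\eta^4$, widths $9$ and $10$ give order $\eta^6$, and width $11$ is exact.

The constants in Theorem 3.1 come from a compactness argument. For the encoding (1) we can also track the dependence on $N$ and $d$.

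**Theorem 3.2.** *There are absolute constants $c_0>0$ and $d_0$ with the following property. Let $N\ge d\ge d_0$, let $\eta>0$, and let the $x_i$ be i.i.d. $N(0,I_d)$. Pad (1) with zero rows to width $d+m$, where $2\le m\le d/4$. If the first loop outputs $\beta_1$ on all prompts, then*

$$\mathcal L_{2,2}(\theta)\ge c_0\,\eta^4N^3d^2 .$$

The case $m=2$ is the setting of the bound $\eta^4Nd$ in Anonymous (2026). The proof given there takes the label and indicator rows to be unchanged by the first loop, which the hypothesis does not force. Our proof allows those rows to change arbitrarily.

### 3.2 Explicit CoT

**Proposition 3.3.** *The least width at which explicit CoT generates the GD trajectory on all prompts is $d+1$.*

Together with Theorem 3.1, this shows that replacing generation by looping costs exactly $d$ rows on this task.

### 3.3 Why Context Overwriting Cannot Be Avoided

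The examples occupy the range of $E$, which must have dimension $d+1$. Attention writes into the range of $VE$, which must have dimension at least $d$. When $D\le2d$, these two spaces intersect.

Matching the teacher to second order in $\eta$ then forces an example token to be an eigenvector of $V$. On a prompt containing only that example, the loop reduces to the scalar recursion

$$\phi_{t+1}=\phi_t+\lambda\phi_t^3,\qquad\phi_0=1.\tag{2}$$

For a polynomial with coefficients $\omega_k$, the ratio $\omega_1\omega_3/\omega_2^2$ is unchanged by rescaling the variable or the polynomial. For $\phi_T(\lambda)$ this ratio is at least $2/3$ whenever $T\ge2$. For the GD polynomial $(1-\eta\lambda)^L$ it is less than $2/3$. Hence no number of loops can match the third-order term. The proof carries out this argument along sequences of models whose weights may diverge.

The transition at $3d/2$ arises because the second-order term can be matched in two ways. A coordinate can be protected from overwriting, or it can be overwritten at a reduced rate chosen so that the second-order contributions add up correctly. Each method needs one extra row per coordinate, but a row can be shared between one coordinate of each kind.

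## 4 Starting from Zero

Theorem 3.1 requires the model to handle an arbitrary initial point, as in Anonymous (2026). Huang et al. (2025) instead start GD at zero. With that choice, neither task needs a scratchpad. In query prediction, the prompt also contains a query $x_q$, and the target at step $t$ is $\beta_t^\top x_q$.

**Theorem 4.1.** *Let $\beta_0=0$.*

1. *There are models $\theta_\varepsilon$ with the encoding (1) such that, for every fixed $L$, implicit CoT satisfies $\mathcal L_{L,L}(\theta_\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$.*
2. *From the input $\begin{bmatrix}X^\top&x_q\\y^\top&0\end{bmatrix}$ of width $d+1$, explicit CoT can generate $\beta_t^\top x_q$ exactly for all $t$.*

Part 1 uses a weight of size $\eta/\varepsilon$. Unbounded weights can thus suppress overwriting, which is why Theorem 3.1 must control the infimum over all weights.

Part 2 is consistent with the query-prediction lower bound of Anonymous (2026, Theorem 4.2). In that theorem $\beta_0$ is random, and the model sees it only through the scalar $\beta_0^\top x_q$.

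## 5 The Optimal Size of a Scratchpad

Anonymous (2026, Theorem 5.2) convert any explicit CoT model into an implicit one by doubling its width. For linear attention, the worst-case cost is given by the rank of the value matrix.

**Theorem 5.1.** *Consider explicit CoT models of an arbitrary width $n$, acting on $N\ge2$ context tokens and one initial token, all arbitrary in $\mathbb R^n$.*

1. *If $V$ has rank $r$, there is an implicit CoT model of width $n+r$ that reproduces the $t$-th generated token after $t$ loops, for all $t$. Its input is the original input padded with $r$ zero rows.*
2. *Let $n\ge3$ and $2\le r\le n$. There is an explicit model with $\operatorname{rank}V=r$ such that, for every $L\ge2$, no implicit model of width less than $n+r$ reproduces its $L$-th token on all inputs. This holds for all linear encodings, linear readouts and numbers of loops.*

Taking $r=n$ shows that doubling the width cannot be improved by even one row.

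## 6 Conclusion and Limitation

A looped linear attention layer needs width exactly $2d+1$ to run GD from an arbitrary initial point, and exactly $\lceil3d/2\rceil+1$ to match it through second order in the step size. Below these widths, no linear encoding and no number of loops removes the obstruction.

The results concern expressivity of a single attention head without an MLP. They do not cover nonlinear encodings or example tokens with a constant offset. The constants in Theorem 3.1 are not explicit and depend on $T$, so we do not rule out that the optimal error tends to zero as $T\to\infty$. Theorem 3.2 improves the earlier numerical bound only for large $d$ and $N\ge d$. Finally, our target is the teacher's iterate, and the lower bounds do not prevent a narrow model from solving the regression problem by another algorithm.

## A Related Works

**In-context gradient descent.** Von Oswald et al. (2023), Ahn et al. (2023) and Gatmiry et al. (2024) implement GD for query prediction by keeping the residuals in the label row. Theorem 4.1(1) uses the same device. Bai et al. (2023) and Huang et al. (2025) keep the iterate in separate rows, the latter at width $2d+2$. Takanami and Pehlevan (2026) and Cai and Cao (2026) study generalization and training for weight prediction with CoT. Our exact construction saves one row over the layout of Huang et al. The new content of Theorem 3.1 is the lower bounds and the construction of width $\lceil3d/2\rceil+1$. Modifying the covariates can be useful when the goal is fast convergence rather than imitation of GD (Vladymyrov et al., 2024).

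**Explicit and implicit CoT.** The closest work is Anonymous (2026), from which we take the model, the tasks and the notion of context overwriting. Theorem 5.1(1) refines their simulation. Theorem 4.1(2) uses their auxiliary vector $(I-\eta X^\top X)^tx_q$, stored in place of the query. Saunshi et al. (2025) simulate CoT by loops for general transformers. Xu and Sato (2025) and Zhang (2026) give complexity-theoretic comparisons, the latter in terms of persistent memory. Those results concern discrete computation and do not give width thresholds for the present model.

**Techniques.** Comparing Taylor coefficients in the step size is the method of order conditions in numerical analysis (Butcher, 1963). The distinction between exact computation and limits with diverging coefficients is the one between rank and border rank (Bini, 1980). The $\varepsilon$ and $1/\varepsilon$ scaling in Theorem 4.1 is in that spirit.

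## B Expressivity

Matrix norms are Frobenius norms. In Sections B.1 and B.2 we allow any $n\ge3$ and $2\le d\le n$, with $\Pi=[I_d\ \ 0]\in\mathbb R^{d\times n}$ and $J=\Pi^\top\Pi$. Regression is the case $n=d+1$, and the general case is used for Theorem 5.1. Unless stated otherwise, $T,L\ge2$ are fixed.

### B.1 Taylor Coefficients of a Loop

Let $C_t$ be the first $N$ columns after $t$ loops, and let $S_t=C_tC_t^\top$. The next loop multiplies every column by $M_t=I+VS_tW$. Therefore

$$S_0=EHE^\top,\qquad S_{t+1}=M_tS_tM_t^\top .$$

The prediction is $P(H)b$, where $P(H)=RM_{T-1}\cdots M_0F$. This is a polynomial in the symmetric matrix $H$ of degree at most $(3^T-1)/2$. Write $P_k$ for its homogeneous part of degree $k$, and set

$$A_0=RF,\qquad A_1=RVE,\qquad A_2=RV^2E,$$

$$B_0=E^\top WF,\qquad B_1=(VE)^\top WF,\qquad G=E^\top WE,\qquad \Gamma=E^\top WVE.$$

**Lemma B.1.** *We have $P_0=A_0$, $P_1(H)=TA_1HB_0$, and*

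$$P_2(H)=\tbinom T2\big[A_1H\Gamma HB_0+A_2HGHB_0+A_1HG^\top HB_1\big].$$

*Proof.* Write $S=S_0$. Modulo terms of degree at least three, induction gives $S_t=S+t(VSWS+SW^\top SV^\top)$. To the same order,

$$M_{T-1}\cdots M_0=I+T\,VSW+\tbinom T2\big[(VSW)^2+V(VSWS+SW^\top SV^\top)W\big].$$

Multiply by $R$ on the left and $F$ on the right, and substitute $S=EHE^\top$. ∎

Replacing $W$ by $\kappa W$ replaces $P(H)$ by $P(\kappa H)$. The choice $\kappa=-T/(L\eta)$ lets us remove $\eta$ from the problem. It turns the teacher polynomial into $\Pi(I+\frac TLJH)^L$, whose homogeneous parts are

$$Q_k(H)=\gamma_k\,\Pi(JH)^k,\qquad\gamma_k=\tbinom Lk(T/L)^k .$$

We will use

$$\gamma_1=T,\qquad c:=\frac{\gamma_2}{\binom T2}=\frac{(L-1)T}{L(T-1)}\in(0,2),\qquad\frac{\gamma_1\gamma_3}{\gamma_2^2}=\frac{2(L-2)}{3(L-1)}<\frac23.\tag{3}$$

For a polynomial map $\Delta$ on symmetric matrices, define

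$$\|\Delta\|_*=\sup_{\|a\|,\|a'\|\le1}\|\Delta(aa^\top+a'a'^\top)\|.$$

On homogeneous polynomials of degree at most two, this is a norm. This follows by polarization, because the matrices $aa^\top$ span the symmetric matrices. In those degrees, convergence in $\|\cdot\|_*$ therefore implies convergence of all coefficients.

We say that width $D$ *attains order $\ell$* if some sequence of models of width $D$ satisfies $\|P_k-Q_k\|_*\to0$ for every $k\le\ell$. The sequence need not be bounded.

### B.2 Lower Bounds on the Width

**Theorem B.2.** *If width $D$ attains order $0$, $1$, $2$ or $3$, then $D$ is at least $d$, $n$, $n+\lceil d/2\rceil$ or $n+d$, respectively.*

*Proof.* All limits are taken along the given sequence. We omit its index and pass to subsequences freely. Order $0$ gives $A_0=RF\to\Pi$, so $D\ge d$.

**Step 1: first order.** Assume order $1$. Then $A_1aa^\top B_0\to\Pi aa^\top$ for all $a$. The substitution $(R,F)\mapsto(\mu R,F/\mu)$ preserves $P$, so we may assume $\|B_0\|=1$.

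The matrices $A_1$ are then bounded. Otherwise, dividing by $\|A_1\|$ would give nonzero limits $\hat A,\hat B$ with $(\hat Aa)(\hat B^\top a)^\top=0$ for all $a$. This is impossible, since $\mathbb R^n$ is not a union of two proper subspaces.

By Lemma C.1(b) and a further rescaling, we may assume $A_1\to\Pi$ and $B_0\to I_n$. Replace $F$ by $FB_0^{-1}$. This multiplies each $P_k$ on the right by a matrix tending to $I_n$, so the assumed limits persist. From now on,

$$A_0\to\Pi,\qquad A_1\to\Pi,\qquad B_0=E^\top WF=I_n .$$

In particular, $E$ and $F$ are injective, and $s:=D-n\ge0$.

**Step 2: consequences of second order.** Assume order $2$. By Lemma B.1,

$$A_1H\Gamma H+A_2HGH+A_1HG^\top HB_1\to c\,\Pi HJH.\tag{4}$$

Write $B_1=\rho I+B'$ with $\operatorname{tr}B'=0$. Write $A_2=\alpha A_1+A'$ with $A'$ orthogonal to $A_1$ in the Frobenius inner product. We claim that

$$\|G\|\|B'\|\to0,\qquad\|G\|\|A'\|\to0,\qquad\Omega:=\Gamma+\alpha G+\rho G^\top-cJ\to0.\tag{5}$$

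Fix $H=aa^\top+a'a'^\top$ and $w\perp a,a'$. Multiplying (4) by $w$ gives $A_1HG^\top HB'w\to0$. Suppose $\|G\|\|B'\|$ stays bounded away from zero along a subsequence. Dividing by it gives limits $\hat G,\hat B$ of norm one with $\operatorname{tr}\hat B=0$ and $\Pi H\hat G^\top H\hat Bw=0$ for all such $H,w$. This contradicts Lemma C.1(c), and proves the first limit in (5).

Using this limit and $A_1\to\Pi$, we can rewrite (4) as $(A_1H\Omega+A'HG)H\to0$. Right multiplication by $H$ is an injective linear operation on linear matrix-valued functions of $H$, because invertible matrices are dense. Hence $A_1H\Omega+A'HG\to0$. In particular, for every $a$,

$$(A_1a)(\Omega^\top a)^\top+(A'a)(G^\top a)^\top\to0.\tag{6}$$

Take the exterior product of each column with the bounded vector $A_1a$. This gives $(A_1a\wedge A'a)\otimes G^\top a\to0$. If $\|G\|\|A'\|$ did not tend to zero, we would obtain limits $\hat A,\hat G$ of norm one with

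$$\hat A\perp\Pi,\qquad(\Pi a\wedge\hat Aa)\otimes\hat G^\top a=0\quad\text{for all }a.$$

Since $\hat G^\top a\ne0$ on a dense set, $\Pi a\wedge\hat Aa$ would vanish identically. By Lemma C.1(a), $\hat A$ would be a multiple of $\Pi$, a contradiction. This proves the second limit.

Now (6) gives $(A_1a)(\Omega^\top a)^\top\to0$. Thus $\Omega^\top a\to0$ whenever $\Pi a\ne0$. Such vectors span $\mathbb R^n$, which proves the third limit.

**Step 3: an overwritten direction.** Assume order $2$ and $s<d$. Eventually the row space $\mathcal U\subseteq\mathbb R^n$ of $A_0$ has dimension $d$. The ranges of $E$ and $F$ both have codimension $s$ in $\mathbb R^D$. Hence the subspaces

$$\mathcal U_E=\{u\in\mathcal U:VEu\in\operatorname{range}E\},\qquad\mathcal U_F=\{u\in\mathcal U:VEu\in\operatorname{range}F\}$$

both have dimension at least $d-s\ge1$.

Choose a unit vector $u\in\mathcal U_E$. If $2s<d$, choose it in $\mathcal U_E\cap\mathcal U_F$, which is then nonzero. Write

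$$u=A_0^\top\xi,\qquad VEu=Ev.$$

Since $A_0\to\Pi$, we may assume $u\to u_*$ and $\xi\to\Pi u_*$, where $Ju_*=u_*$ and $\|u_*\|=1$.

Apply $F^\top W^\top$, $RV$ and $E^\top W$ to the identity $VEu=Ev$. This gives

$$B_1^\top u=v,\qquad A_2u=A_1v,\qquad\Gamma u=Gv.\tag{7}$$

By the first identity, $v-\rho u=B'^\top u$. By the second, $(\alpha-\rho)A_1u=A_1B'^\top u-A'u$. Since $\|A_1u\|\to1$, (5) implies $\|G\||\alpha-\rho|\to0$. We conclude that

$$\|G\|\big(\|B_1-\rho I\|+\|A_2-\rho A_1\|+\|v-\rho u\|\big)\to0,\qquad\Gamma=cJ-\rho(G+G^\top)+o(1).\tag{8}$$

The third identity in (7) now gives $u^\top\Gamma u=\rho\,u^\top Gu+o(1)$. The formula for $\Gamma$ in (8) gives $u^\top\Gamma u=c-2\rho\,u^\top Gu+o(1)$. Therefore

$$\rho\,u^\top Gu\to c/3,\qquad u^\top\Gamma u\to c/3.\tag{9}$$

**Step 4: order $2$ requires $2s\ge d$.** Suppose $2s<d$. By the choice of $u$, we have $VEu=Fw$ for some $w$. Applying $E^\top W$ gives $w=\Gamma u$, and applying $R$ gives $A_0w=A_1u$. Thus

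$$u^\top\Gamma u=\xi^\top A_0w=\xi^\top A_1u\to1.$$

With (9), this forces $c=3$, contrary to (3).

**Step 5: order $3$ requires $s\ge d$.** Assume order $3$ and $s<d$. By (9), eventually $\rho\ne0$. Substitute

$$(V,W,R,F)\mapsto(V/\rho,\ \rho W,\ \rho R,\ F/\rho).$$

This preserves $P,A_0,A_1,B_0,\Gamma$ and $u$. It multiplies $G$ by $\rho$ and divides $A_2,B_1,v$ by $\rho$. So we may assume that (8) and (9) hold with $\rho=1$.

Put $g=c/3$. Since $u^\top Gu\to g>0$, the norm $\|G\|$ is bounded away from zero. Then (8) yields

$$B_1\to I,\qquad A_2\to\Pi,\qquad v\to u_*,\qquad(\|G\|+\|\Gamma\|)\|v-u\|\to0.\tag{10}$$

Let $h_i=V^iEu$ and $g_{ij}=h_i^\top Wh_j$. Since $h_1=Ev$, we have

$$\begin{aligned}(Rh_1,\ Rh_2,\ Rh_3)&=(A_1u,\ A_1v,\ A_2v),\\ (h_0^\top WF,\ h_1^\top WF,\ h_2^\top WF)&=(u^\top,\ v^\top,\ v^\top B_1),\\ (g_{00},\ g_{01},\ g_{10},\ g_{11},\ g_{02})&=(u^\top Gu,\ u^\top Gv,\ v^\top Gu,\ v^\top Gv,\ u^\top\Gamma v).\end{aligned}\tag{11}$$

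By (9) and (10), each entry in the first line tends to $\Pi u_*$, each entry in the second tends to $u_*^\top$, and each entry in the third tends to $g$.

We next show that $P_3(uu^\top)$ depends only on the quantities in (11). For $H=\lambda uu^\top$ we have $S_t=\lambda\zeta_t\zeta_t^\top$, where

$$\zeta_0=h_0,\qquad\zeta_{t+1}=\zeta_t+\lambda(\zeta_t^\top W\zeta_t)V\zeta_t .$$

Induction gives, as polynomials in $\lambda$,

$$\zeta_t=h_0+\lambda t\,g_{00}h_1+\lambda^2\tbinom t2g_{00}\big[(g_{01}+g_{10})h_1+g_{00}h_2\big]\pmod{\lambda^3}.$$

Consequently,

$$\zeta_t^\top WV\zeta_{t'}=g_{01}+\lambda g_{00}(t\,g_{11}+t'g_{02})\pmod{\lambda^2}.$$

Expanding the product of the matrices $M_t$ gives

$$P(\lambda uu^\top)=A_0+\sum_{k\ge1}\lambda^k\sum_{0\le t_1<\dots<t_k<T}(RV\zeta_{t_k})\Big(\prod_{i=1}^{k-1}\zeta_{t_{i+1}}^\top WV\zeta_{t_i}\Big)(\zeta_{t_1}^\top WF).$$

Only $k\le3$ contributes to the coefficient of $\lambda^3$. By the two preceding expansions, that coefficient is a linear combination of products, each with one factor from the first line of (11), two from the third, and one from the second. The weights in this combination depend only on $T$. If $\omega_3$ denotes their sum, then

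$$P_3(uu^\top)\to\omega_3\,g^2\,\Pi u_*u_*^\top.\tag{12}$$

To compute $\omega_3$, apply the same expansion in dimension one with $u$ and all parameters equal to $1$. Then $P(\lambda)$ is the polynomial $\phi_T$ of (2). Write $\omega_k(t)$ for the coefficient of $\lambda^k$ in $\phi_t$. We have $\omega_1(t)=t$ and

$$\omega_2(t+1)-\omega_2(t)=3t,\qquad\omega_3(t+1)-\omega_3(t)=3\omega_2(t)+3t^2 .$$

At $t=T$ this gives $\omega_2=3\binom T2$ and $\omega_3=15\binom T3+3\binom T2=(5T-7)\binom T2$.

Order $3$ also gives $P_3(uu^\top)\to\gamma_3\Pi u_*u_*^\top$. Comparing with (12), we get $\gamma_3=\omega_3g^2$. Moreover, $\gamma_2=c\binom T2=\omega_2g$. Hence

$$\frac{\gamma_1\gamma_3}{\gamma_2^2}=\frac{T\omega_3}{\omega_2^2}=\frac{2(5T-7)}{9(T-1)}\ge\frac23\qquad\text{for all }T\ge2.$$

This contradicts (3). ∎

### B.3 Matching Constructions

**Lemma B.3.** *Let $n=d+1$. There are models of widths $d$, $n$ and $n+\lceil d/2\rceil$ with $P_k=Q_k$ for all $k\le0$, $k\le1$ and $k\le2$, respectively.*

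*Proof.* At width $d$, take $F=\Pi$, $R=I_d$, and all other matrices zero. At width $n$, take $E=F=W=I_n$, $V=J$ and $R=\Pi$. Both claims follow from Lemma B.1.

For the third model, let $s=\lceil d/2\rceil$. Let $I_{n,s}$ consist of the first $s$ columns of $I_n$, and let $Y\in\mathbb R^{n\times s}$ have a $1$ in position $(n,1)$ and zeros elsewhere. Define

$$K_+=\tfrac{3-c}2(I_{n,s}+Y),\qquad K_-=I_{n,s}-Y,\qquad\Gamma_0=\operatorname{diag}\big(I_s,\ \tfrac c3I_{d-s},\ \tfrac{c-3}3\big).$$

The matrix $\Gamma_0$ is invertible because $0<c<2$. Also,

$$K_+K_-^\top+K_-K_+^\top=(3-c)\operatorname{diag}(I_s,0_{d-s},-1)=3\Gamma_0-cJ.\tag{13}$$

Since $d-s\le s$, we can define $\Lambda\in\mathbb R^{s\times n}$ by $\Lambda u=(u_{s+1},\dots,u_d)$, with a zero appended if $d$ is odd. Then $\Lambda^\top\Lambda=\operatorname{diag}(0_s,I_{d-s},0)$. Set

$$E=\begin{bmatrix}I_n\\-K_-^\top\end{bmatrix},\qquad F=\begin{bmatrix}\Gamma_0^{-1}(I_n-K_+\Lambda)\\ \Lambda\end{bmatrix},\qquad V=\begin{bmatrix}I_n&0\\0&0\end{bmatrix},\qquad W=\begin{bmatrix}\Gamma_0&K_+\\0&0\end{bmatrix},$$

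$$R=\Big[\ \Pi\qquad(1-\tfrac3c)\Pi\Lambda^\top+\Pi\Gamma_0^{-1}K_+\ \Big].$$

We have $VE=V^2E=[I_n\ \ 0]^\top$ and $E^\top W=(VE)^\top W=[\Gamma_0\ \ K_+]$. It follows that

$$A_1=A_2=\Pi,\qquad B_0=B_1=I_n,\qquad\Gamma=\Gamma_0,\qquad G=\Gamma_0-K_+K_-^\top,$$

$$A_0=\Pi\big(\Gamma_0^{-1}+(1-\tfrac3c)\Lambda^\top\Lambda\big)=\Pi.$$

By (13), $\Gamma+G+G^\top=cJ$. Lemma B.1 now gives $P_0=\Pi$, $P_1=T\,\Pi H$ and $P_2=c\binom T2\Pi HJH$, as required. ∎

When $T=L$ we have $c=1$, so the third model does not depend on $L$. After replacing $W$ by $-\eta W$, it outputs $\beta_1$ exactly and matches every later iterate through order $\eta^2$.

### B.4 From Explicit to Implicit CoT

*Proof of Theorem 5.1.* Let $C$ be the matrix of context tokens and $S=CC^\top$. Explicit CoT generates $z_{t+1}=(I+VSW)z_t$.

For part 1, factor $V=OU$ with $O\in\mathbb R^{n\times r}$ and $U\in\mathbb R^{r\times n}$. Put

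$$\Psi=[I_n\ \ {-O}],\qquad V'=\begin{bmatrix}O\\I_r\end{bmatrix}U\Psi,\qquad W'=\Psi^\top W[I_n\ \ 0].$$

Run the loop with weights $V',W'$ on the zero-padded input. Since $\Psi V'=0$, the image of each token under $\Psi$ never changes. The context Gram matrix $S'_t$ therefore satisfies $\Psi S'_t\Psi^\top=S$ for all $t$, and

$$V'S'_tW'=\begin{bmatrix}O\\I_r\end{bmatrix}USW[I_n\ \ 0].$$

Thus the first $n$ coordinates of the last token follow $z\mapsto z+VSWz$.

For part 2, take $d=r$, $V=-J$ and $W=I_n$. The first $r$ coordinates of the $L$-th token are $\Pi(I-JS)^Lz_0$. Suppose an implicit model reproduces this token on all inputs, and compose its readout with $\Pi$. The target has a nonzero quadratic term even when $S$ has rank one, so $T\ge2$. After rescaling the key–query matrix by $-T/L$, we have $\|P_k-Q_k\|_*=0$ for all $k$. Theorem B.2 gives $D\ge n+r$. ∎

*Proof of Proposition 3.3.* Take $E=F=W=I_{d+1}$, $V=-\eta J$ and $R=\Pi$. The $t$-th generated token is $(I-\eta JH)^tb=(\beta_t,-1)$.

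Conversely, an exact first step requires $A_1aa^\top B_0=-\eta\Pi aa^\top$ for all $a$. By Lemma C.1(b), $B_0=E^\top WF$ is invertible, so $D\ge d+1$. ∎

### B.5 Proof of Theorem 3.1

The model in Proposition 3.3 has a value matrix of rank $d$. Theorem 5.1(1) converts it into an exact implicit model of width $2d+1$. Any model can be padded with zeros to a larger width.

Now fix $D\le2d$ and $T\ge2$. Let $\ell=0,1,2,3$ according to the four cases of part 2. For a model $\theta$, put

$$\Delta(H)=P(H)-\Pi(I-\eta JH)^L .$$

Since $b$ is independent of $H$ and $\mathbb E\,bb^\top=I_n$, we have $\mathcal L_{T,L}(\theta)=\mathbb E\|\Delta(H)\|^2$. Let $P'$ be the polynomial of the model obtained by multiplying $W$ by $-T/(L\eta)$. The homogeneous parts of $\Delta$ are

$$\Delta_k=(-L\eta/T)^k(P'_k-Q_k).\tag{14}$$

**Lower bound.** Consider the finite-dimensional space of polynomial maps of degree at most $\max(3^T,L)$, with the seminorm $(\mathbb E\|\Delta(H)\|^2)^{1/2}$. If this seminorm vanishes, continuity and the support assumption show that $\Delta$ vanishes on the cone of matrices $aa^\top+a'a'^\top$. Each $\Delta_k$ then vanishes on that cone too.

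So each seminorm $\Delta\mapsto\|\Delta_k\|_*$ descends to the quotient by the kernel of the first seminorm. By finite dimensionality, there is $c_1>0$ such that

$$\mathbb E\|\Delta(H)\|^2\ge c_1\max_{k\le3}\|\Delta_k\|_*^2.\tag{15}$$

By Theorem B.2, width $D$ does not attain order $\ell$. Hence there is $\delta>0$ such that every model of width $D$ satisfies $\max_{k\le\ell}\|P'_k-Q_k\|_*\ge\delta$. Neither $c_1$ nor $\delta$ depends on $\eta$ or $\theta$. Combining (14) and (15),

$$\mathcal L^*_{T,L}(D)\ge c_1\delta^2\min\{1,(L\eta/T)^{2\ell}\}.$$

This is positive for all $\eta>0$, and is at least a constant times $\eta^{2\ell}$ on $(0,1]$.

For $T=1$ we have $P_2=0$, so $\Delta_2=-\binom L2\eta^2\Pi HJH$ for every model. Positivity then follows directly from (15).

**Upper bound.** If $\ell=0$, take $R=0$. Otherwise, choose the rescaled model from Lemma B.3, so that $P'_k=Q_k$ for $k<\ell$. In both cases $P'$ does not depend on $\eta$. By (14) and finiteness of moments, the loss is $O(\eta^{2\ell})$ on $(0,1]$. ∎

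### B.6 Proof of Theorem 3.2

We use two published results.

- *Eckart and Young (1936).* If $A,\Xi\in\mathbb R^{d\times d}$ and $\operatorname{rank}\Xi\le r$, then $\|A+\Xi\|^2$ is at least the sum of the $d-r$ smallest squared singular values of $A$.
- *Marchenko and Pastur (1967); Bai and Yin (1988).* Let $X\in\mathbb R^{N\times d}$ have i.i.d. standard Gaussian entries, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $X^\top X$. Put $\tilde\lambda_i=(\lambda_i-N)/\sqrt{Nd}$. If $d\to\infty$ and $d/N\to\tau\in[0,1]$, the expected empirical distribution of the $\tilde\lambda_i$ converges weakly to a law without atoms supported on $[\sqrt\tau-2,\sqrt\tau+2]$. The first paper covers $\tau>0$ and the second covers $\tau=0$.

**Step 1: the extra rows have a low-rank effect.** By exactness of the first step and Lemma C.1(b), we have $A_1=\nu\Pi$ and $B_0=\mu I_n$ with $\mu\nu=-\eta$. In blocks of sizes $d$ and $m$, this implies

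$$RV=[\nu I_d\ \ V_b],\qquad W=\begin{bmatrix}\mu I_d&W_b\\W_c&W_d\end{bmatrix},$$

where the first column of $V_b$ and the second column of $W_b$ are zero. Both $V_b$ and $W_b$ therefore have rank at most $m-1$.

Let $\Sigma=X^\top X$ and $\Phi=I-\eta\Sigma$. Write

$$M_0=\begin{bmatrix}\Phi&M_b\\M_c&M_d\end{bmatrix},\qquad C_0=\begin{bmatrix}X^\top\\Y_0\end{bmatrix},\qquad C_1=\begin{bmatrix}X_1^\top\\Y_1\end{bmatrix}.$$

Here $\operatorname{rank}Y_0\le1$ and $X_1^\top=\Phi X^\top+M_bY_0$. The output after two loops is affine in $\beta_0$, with linear part

$$\Phi+\big(\nu X_1^\top+V_bY_1\big)\big(\mu X_1\Phi+X_1W_bM_c+Y_1^\top(W_c\Phi+W_dM_c)\big).$$

The first factor differs from $\nu\Phi X^\top$ by a matrix of rank at most $1+(m-1)=m$. The second differs from $\mu X\Phi^2$ by a matrix of rank at most $1+(m-1)+m=2m$.

The linear part of $\beta_2$ is $\Phi^2$. The linear part of the error is therefore

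$$\Phi-\eta\Phi\Sigma\Phi^2-\Phi^2+\Xi=q(\Sigma)+\Xi,$$

where $\operatorname{rank}\Xi\le3m$ and $q(\lambda)=\eta^2\lambda^2(1-\eta\lambda)(2-\eta\lambda)$. Averaging over $\beta_0$ gives

$$\mathcal L_{2,2}(\theta)\ge\mathbb E\|q(\Sigma)+\Xi\|^2.\tag{16}$$

**Step 2: most eigenvalues avoid the roots of $q$.** There are $\delta\in(0,1/2]$ and $d_0$ with the following property. For all $N\ge d\ge d_0$, the expected empirical distribution of the $\tilde\lambda_i$ gives mass at most $1/32$ to $\{|\tilde\lambda|>4\}$, and at most $1/32$ to every interval of length $20\delta$.

Indeed, otherwise there would be counterexamples with $\delta\to0$ and $d\to\infty$. Pass to a subsequence along which $d/N$ converges and the midpoints of any offending intervals converge in $[-\infty,\infty]$. This contradicts weak convergence to an atomless law supported in $[-2,3]$.

Call an eigenvalue $\lambda$ *good* if

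$$\lambda\ge\delta N\qquad\text{and}\qquad|k-\eta\lambda|\ge\delta\sqrt{d/N}\quad\text{for }k=1,2.$$

Suppose $\lambda$ is not good and $|\tilde\lambda|\le4$, so that $\lambda\le5N$. There are two cases.

- If $\lambda<\delta N$, then $N/2\le N-\lambda\le4\sqrt{Nd}$. Hence $0\le\lambda\le8\delta\sqrt{Nd}$.
- If $|k-\eta\lambda|<\delta\sqrt{d/N}$, then $\eta\lambda\ge1/2$, so $1/\eta\le10N$. Hence $|\lambda-k/\eta|\le10\delta\sqrt{Nd}$.

Thus $\tilde\lambda$ lies in one of three deterministic intervals of length at most $20\delta$. The expected number of good eigenvalues is therefore at least $7d/8$.

At least one of $|1-\eta\lambda|$ and $|2-\eta\lambda|$ is $1/2$ or more. So every good eigenvalue satisfies $q(\lambda)^2\ge\delta^6\eta^4N^3d/4$. By (16), the Eckart–Young theorem and $m\le d/4$,

$$\mathcal L_{2,2}(\theta)\ge\Big(\frac{7d}8-3m\Big)\frac{\delta^6\eta^4N^3d}4\ge\frac{\delta^6}{32}\,\eta^4N^3d^2 .\qquad∎$$

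### B.7 Proof of Theorem 4.1

For part 1, take

$$V=\begin{bmatrix}\varepsilon I_d&0&0\\0&-\eta&0\\0&0&0\end{bmatrix},\qquad W=\begin{bmatrix}I_d&0&0\\0&0&\eta/\varepsilon\\0&0&0\end{bmatrix}.$$

The indicator row never changes. The label entry of the last token does not affect the prediction, because that token is masked as a source and column $d+1$ of $W$ is zero.

Let $X_t,y_t$ be the context and $\hat\beta_t$ the prediction after $t$ loops. Then

$$X_{t+1}=X_t+\varepsilon X_tX_t^\top X_t,\qquad y_{t+1}=y_t-\eta X_tX_t^\top y_t,$$

$$\hat\beta_{t+1}=\hat\beta_t+\varepsilon X_t^\top X_t\hat\beta_t+\eta X_t^\top y_t,\qquad\hat\beta_0=0 .$$

Hence $\hat\beta_L$ is a polynomial in $(\varepsilon,X,y)$. Setting $\varepsilon=0$ in these recursions gives, by induction, $X_t=X$, $y_t=y-X\beta_t$ and $\hat\beta_t=\beta_t$. So $\hat\beta_L-\beta_L$ is $\varepsilon$ times a polynomial. Finiteness of moments gives the bound $O(\varepsilon^2)$.

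For part 2, take $V=\operatorname{diag}(-\eta I_d,\eta)$ and $W=\operatorname{diag}(I_d,0)$. The generated tokens $(u_t,\hat y_t)$ start from $(x_q,0)$ and satisfy

$$u_{t+1}=(I-\eta X^\top X)u_t,\qquad\hat y_{t+1}=\hat y_t+\eta\,y^\top Xu_t .$$

Therefore $\hat y_t=\eta\,y^\top X\sum_{k=0}^{t-1}(I-\eta X^\top X)^kx_q=\beta_t^\top x_q$. ∎

## C Supplementary Lemmas

**Lemma C.1.** *Let $n\ge3$ and $2\le d\le n$. Let $A\in\mathbb R^{d\times n}$ and $B,G\in\mathbb R^{n\times n}$.*

*(a) If $\Pi a\wedge Aa=0$ for all $a$, then $A$ is a multiple of $\Pi$.*

*(b) If $Aaa^\top B=\Pi aa^\top$ for all $a$, then $B=\mu I_n$ and $A=\Pi/\mu$ for some $\mu\ne0$.*

*(c) Suppose $\Pi HG^\top HBw=0$ whenever $H=aa^\top+a'a'^\top$ and $w\perp a,a'$. Then $G=0$ or $B$ is a multiple of $I_n$.*

*Proof.* (a) In coordinates, the hypothesis gives the polynomial identities $a_i(Aa)_j=a_j(Aa)_i$ for $i,j\le d$. Taking $j\ne i$ shows that $a_i$ divides the linear form $(Aa)_i$. So $(Aa)_i=\mu_ia_i$, and the same identities make all the $\mu_i$ equal.

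(b) If $\Pi a\ne0$, comparing row spaces gives $a\wedge B^\top a=0$. By continuity this holds for all $a$. Part (a) with $d=n$ gives $B=\mu I_n$. Substituting into the hypothesis gives $\mu A=\Pi$.

(c) Suppose $B$ is not a multiple of $I_n$. Consider the nonzero vectors $w$ that are not eigenvectors of $B$ and, if $n>d$, do not lie in the range of $\Pi^\top$. Only finitely many proper subspaces are excluded, so these vectors are dense.

Fix such a $w$. The form $a\mapsto a^\top Bw$ is nonzero on $w^\perp$. The restriction of $\Pi$ to $w^\perp$ has rank $\min(d,n-1)\ge2$. For $a,a'\in w^\perp$, replace $a$ by $ta$ in the hypothesis and take the coefficient of $t^2$:

$$(a'^\top Ga)(a'^\top Bw)\,\Pi a+(a^\top Ga')(a^\top Bw)\,\Pi a'=0 .$$

For a dense set of pairs in $w^\perp\times w^\perp$, the vectors $\Pi a$ and $\Pi a'$ are independent and $a'^\top Bw\ne0$. Hence $a'^\top Ga=0$ on all of $w^\perp\times w^\perp$.

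The orthogonal projection onto $w^\perp$ is continuous in $w\ne0$, so this conclusion extends to every nonzero $w$. Since $n\ge3$, any two vectors lie in a common hyperplane. Thus $G=0$. ∎
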